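\documentclass[12pt]{article}
\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{titlesec}

\titleformat{\section}{\large\bfseries}{\thesection}{1em}{}
\titleformat{\subsection}{\normalsize\bfseries}{\thesubsection}{1em}{}

\title{\textbf{Nearly Instance-Optimal Perturbation Bounds for All Singular Values of a Concatenated Matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\maketitle

\begin{abstract}
Suppose that each of the $k$ blocks of a concatenated matrix is perturbed within its own spectral-norm radius. How far can the $i$-th singular value move? The known blockwise bound and Weyl's inequality can both overestimate the answer by an arbitrarily large factor. We give upper and lower bounds that are never worse than either and are nearly attained for every matrix and every index: after the radii are multiplied by $O(\sqrt{\log 2k})$, some perturbation moves the singular value by at least half of the bound, in the prescribed direction. The factor does not depend on the block sizes, on spectral gaps or on conditioning, and its order is sharp for these bounds. The proof rests on a higher-rank version of the approximate S-lemma. It is constructive, and gives polynomial-time procedures for testing a spectral budget and for finding a shared basis under blockwise error tolerances.
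\end{abstract}

\section{Introduction}

A \emph{concatenated matrix} is obtained by placing blocks $A_j\in\R^{m\times n_j}$ side by side:
\[
M=[A_1,\dots,A_k]\in\R^{m\times N},\qquad N=n_1+\dots+n_k .
\]
One singular value decomposition (SVD) of $M$ supplies a basis for all the blocks at once, which is why such matrices appear in joint compression \cite{Shamrai2025,Shamrai2026}. The blocks usually come from separate measurements, each with its own accuracy. It is therefore natural to ask what these accuracies imply for the spectrum of $M$.

\paragraph{Problem statement.}
Fix radii $\eps=(\eps_1,\dots,\eps_k)$ with $\eps_j\ge0$, and write $\widetilde M=M+E$ with $E=[E_1,\dots,E_k]$. For $1\le i\le\min(m,N)$, the largest possible rise and fall of the $i$-th singular value are
\[
\Delta_i^{\pm}(\eps)=\max\Bigl\{\pm\bigl(\sigma_i(\widetilde M)-\sigma_i(M)\bigr):\ \|E_j\|_2\le\eps_j\text{ for all }j\Bigr\}.
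\]
\emph{Are there easily checked bounds on $\Delta_i^\pm(\eps)$ that are close to the truth for every $M$, every $\eps$ and every $i$?}

Our starting point is the main theorem of Shamrai \cite[Theorem~2]{Shamrai2025}. It states, for blocks of equal width, that
\begin{equation}\label{eq:old}
\Delta_i^\pm(\eps)\le
\begin{cases}\Phi/\sigma_i(M),&\sigma_i(M)>0,\\ \sqrt\Phi,&\sigma_i(M)=0,\end{cases}
\qquad
\Phi=\sum_{j=1}^k\bigl(2\|A_j\|_2\,\eps_j+\eps_j^2\bigr).
\end{equation}
The sequel \cite{Shamrai2026} studies a different operation, that of appending blocks. Weyl's inequality \cite{Weyl1912,Bhatia1997} gives $\Delta_i^\pm(\eps)\le\|\eps\|_2$. This is attained for some matrices, but it ignores the matrix at hand. For entrywise uncertainty, enclosures of singular values are developed in \cite{HladikEtAl2010}.

Guarantees that hold for each individual matrix are known in special cases. The condition $\sigma_1(\widetilde M)\le s$ is a linear matrix inequality, so the matrix cube theorem of Ben-Tal, Nemirovski and Roos \cite{BenTalEtAl2003} determines $\Delta_1^+$ up to an absolute constant factor in the radii. For this one quantity their factor is better than ours. The approximate S-lemma \cite{NemirovskiEtAl1999,BenTalEtAl2002} treats an indefinite quadratic form in one vector, with a logarithmic loss. When the blocks are single columns, deciding whether $\sigma_i$ can be driven to zero is the outer radius problem, which Varadarajan, Venkatesh, Ye and Zhang \cite{VaradarajanEtAl2007} approximate within $O(\sqrt{\log k})$. We know of no such guarantee for a general index. The difficulty is that $\sigma_i$ is neither convex nor concave, and that to move it one must move every singular value that lies in its way.

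\paragraph{Notation.}
Eigenvalues $\lambda_l$ and singular values $\sigma_l$ are listed in nonincreasing order, the latter padded with zeros. A symmetric matrix $S$ has $\nu_+(S)$ positive and $\nu_-(S)$ negative eigenvalues. We use $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{(r)}=\sigma_1+\dots+\sigma_r$ for the Ky Fan norm. The $j$-th block of rows of a matrix $Y$ with $N$ rows is $Y_{[j]}$, and the $j$-th diagonal block of $Z\in\R^{N\times N}$ is $Z_{jj}$. A \emph{weight} is a positive definite matrix $W=\diag(W_1,\dots,W_k)$ with $W_j\in\R^{n_j\times n_j}$. For an integer $r\ge1$, the pair $(r,W)$ is \emph{admissible} if
\[
\sum_{j=1}^k\eps_j^2\,\|W_j\|_{(r)}\le r .
\]
Throughout,
\[
\Lambda=2+\ln k,\qquad \kappa=510\sqrt{\Lambda}.
\]
``Polynomial time'' means a number of steps polynomial in $m$ and $N$, where a step is an exact real arithmetic operation or comparison, a square root, a symmetric eigendecomposition or a Gaussian sample.

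\vspace{0.5cm}

We obtain the following results.
\begin{itemize}
\item \textbf{Weighted bounds with an index shift.}
In Section~\ref{sec:bound} we show that every admissible pair and every $0<t\le1$ give
\[
(1-t)\,\lambda_{i+r-1}\bigl(M^TM-(tW)^{-1}\bigr)\le\sigma_i^2(\widetilde M)\le(1+t)\,\lambda_{i-r+1}\bigl(M^TM+(tW)^{-1}\bigr),
\]
the upper bound being valid for all $t>0$. The resulting bounds $\beta_i^\pm(\eps)$ on the rise and the fall are never worse than \eqref{eq:old} or Weyl's inequality.

\item \textbf{Near-optimality on every instance.}
In Section~\ref{sec:main} we prove that, for all $M$, $\eps$, $i$ and both signs,
\[
\Delta_i^\pm(\eps)\le\beta_i^\pm(\eps)\le2\,\Delta_i^\pm(2\kappa\eps),
\]
and that the order $\sqrt{\log k}$ of $\kappa$ cannot be lowered in this inequality.

\item \textbf{Tests for joint compression.}
Section~\ref{sec:main} also gives two algorithms. The first certifies a spectral budget or exhibits a perturbation with enlarged radii that uses up half of it. The second finds a shared basis of prescribed size whose blockwise spectral errors are optimal within the factor $\kappa+1$.
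\end{itemize}

\section{Preliminaries}

We use Weyl's inequality in its general form; see \cite[Chapter~III]{Bhatia1997}.

\begin{theorem}[\cite{Weyl1912}]\label{t:weyl}
If $S,S'\in\R^{N\times N}$ are symmetric and $a+b-1\le N$, then
\[
\lambda_{a+b-1}(S+S')\le\lambda_a(S)+\lambda_b(S').
\]
\end{theorem}

In particular, eigenvalues are monotone in the semidefinite order $\preceq$, and adding a symmetric matrix of rank at most $r-1$ changes $\nu_\pm$ by at most $r-1$.

The next statement combines Gordon's bounds for the expected extreme singular values with Gaussian concentration. Both left-hand sides are $\|B\|_2$-Lipschitz functions of $G$, and we have inserted $\sqrt{2/\pi}\,\|B\|_F\le\mathbb E\|Bg\|_2\le\|B\|_F$ for a standard Gaussian vector $g$.

\begin{theorem}[\cite{Gordon1985,LedouxTalagrand1991}]\label{t:gordon}
Let $B\in\R^{a\times b}$, let $G\in\R^{b\times d}$ have independent standard Gaussian entries, and let $u>0$. Each of the inequalities
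\begin{align*}
\|BG\|_2&\le\|B\|_F+(\sqrt d+u)\|B\|_2,\\
\min_{\|z\|_2=1}\|BGz\|_2&\ge\sqrt{2/\pi}\,\|B\|_F-(\sqrt d+u)\|B\|_2
\end{align*}
fails with probability at most $\exp(-u^2/2)$.
\end{theorem}

We also need Sylvester's law of inertia and Haynsworth's formula \cite{Haynsworth1968}: the inertia of a symmetric matrix is the sum of the inertias of an invertible principal block and of its Schur complement. Two standard consequences follow.

\begin{proposition}[Inertia Identities]\label{p:inertia}
Let $B\in\R^{N\times N}$ be symmetric and invertible.
\begin{itemize}
\item[(a)] If $W\succ0$, then $\nu_+(W^{-1}-B)=\nu_-(B)+\nu_+(B^{-1}-W)$.
\item[(b)] If $Y\in\R^{N\times p}$ and $Y^TB^{-1}Y\succeq I_p$, then $\nu_+(B-YY^T)=\nu_+(B)-p$.
\end{itemize}
\end{proposition}

\begin{proof}
Compute
\[
\nu_-\begin{bmatrix}B&I\\ I&W\end{bmatrix}
\qquad\text{and}\qquad
\nu_+\begin{bmatrix}B&Y\\ Y^T&I_p\end{bmatrix}
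\]
by eliminating either diagonal block. This gives $\nu_-(B)+\nu_-(W-B^{-1})=\nu_-(B-W^{-1})$ and $\nu_+(B)=p+\nu_+(B-YY^T)$.
\end{proof}

\section{The Bound Estimation}
\label{sec:bound}

We first prove the bounds. The parameter $t$ comes from the completion of squares familiar in robust control \cite{Petersen1987,BenTalEtAl2003}. The parameter $r$ lets us discard $r-1$ directions in which the perturbation is large.

\begin{lemma}\label{l:enclosure}
Let $\|E_j\|_2\le\eps_j$ for all $j$, and let $(r,W)$ be admissible. Then
\begin{align}
\sigma_i^2(\widetilde M)&\le(1+t)\,\lambda_{i-r+1}\bigl(M^TM+(tW)^{-1}\bigr),&&t>0,\ r\le i,\label{eq:up}\\
\sigma_i^2(\widetilde M)&\ge(1-t)\,\lambda_{i+r-1}\bigl(M^TM-(tW)^{-1}\bigr),&&0<t\le1,\ r\le N-i+1.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
The matrix $W^{1/2}E^TEW^{1/2}$ has the same nonzero eigenvalues as $\sum_jE_jW_jE_j^T$, and
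\[
\Bigl\|\sum_jE_jW_jE_j^T\Bigr\|_{(r)}\le\sum_j\eps_j^2\|W_j\|_{(r)}\le r .
\]
Hence at most $r-1$ of these eigenvalues exceed $1$. It follows that $E^TE\preceq W^{-1}+R$ for some $R\succeq0$ of rank at most $r-1$. From $\pm(M^TE+E^TM)\preceq tM^TM+t^{-1}E^TE$ we get
\[
(1-t)\bigl(M^TM-t^{-1}E^TE\bigr)\preceq\widetilde M^T\widetilde M\preceq(1+t)\bigl(M^TM+t^{-1}E^TE\bigr).
\]
Replace $E^TE$ by $W^{-1}+R$ and apply Theorem~\ref{t:weyl}.
\end{proof}

The rest of the section prepares the converse. Lemmas~\ref{l:trunc}--\ref{l:alt} concern an arbitrary symmetric matrix $Q\in\R^{N\times N}$ and an integer $1\le p\le N$. Later $Q$ will be a multiple of a resolvent of $M^TM$, and $p$ will be the number of singular values that have to be moved.

Let $V$ be a weight and let $D=\diag(d_1I_{n_1},\dots,d_kI_{n_k})$ with $d_j\ge0$. With such a pair we associate
\[
T=V^{-1/2}(Q-D)V^{-1/2},
\]
its eigenvalues $x_1\ge\dots\ge x_N$, and corresponding orthonormal eigenvectors $\xi_l$. The truncation in the next lemma is what keeps the block sizes out of the final constant.

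\begin{lemma}\label{l:trunc}
Let $\eps=(1,\dots,1)$ and $\sum_jd_j\le1/2$. Write $\omega_l=\lambda_l(V)$. For $1\le r\le\lceil p/2\rceil$ put
\[
a_r=\omega_r+\frac1r\sum_{r<l\le\min(kr,N)}\omega_l,
\qquad
W^{(r)}=D+\frac{V^{(r)}}{2a_r},
\]
where $V^{(r)}$ is obtained by applying the function $\min(\,\cdot\,,\omega_r)$ to $V$. Then every pair $(r,W^{(r)})$ is admissible. If $\nu_+(Q-W^{(r)})>p-r$ for all these $r$, then
\[
x_p>0,\qquad\frac1{x_p}\le2\tr V,\qquad\sum_{l=1}^p\frac1{x_l}\le4\Lambda\tr V .
\]
\end{lemma}

\begin{proof}
The matrix $V^{(r)}$ is a weight. The quantity $\sum_j\|V^{(r)}_j\|_{(r)}$ is a sum of at most $kr$ of its eigenvalues, so it is at most $ra_r$. Since $\sum_j\|d_jI\|_{(r)}\le r/2$, the pair is admissible.

The difference $V-V^{(r)}$ has rank at most $r-1$. The hypothesis therefore gives
\[
\nu_+\Bigl(Q-D-\frac{V}{2a_r}\Bigr)\ge p-2r+2,\qquad\text{that is,}\qquad x_{p-2r+2}>\frac1{2a_r}.
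\]
Taking $r=1$ and using $a_1\le\tr V$ proves the first two claims. Every $l\le p$ equals $p-2r+2$ or $p-2r+1$ for one of our $r$, and so $\sum_{l\le p}1/x_l\le4\sum_ra_r$. Finally,
\[
\sum_ra_r\le\sum_{l=1}^N\omega_l\Bigl(1+\sum_{l/k\le r<l}\frac1r\Bigr)\le(2+\ln k)\tr V. \qedhere
\]
\end{proof}

We now choose the pair $(D,V)$. Let $f(x)=1-1/x$ for $x>1$ and $f(x)=0$ for $x\le1$, and write $f_l=f(x_l)$. For the indices with $x_l>1$ put $y_l=x_l^{-1/2}V^{-1/2}\xi_l$. These vectors satisfy
\begin{equation}\label{eq:orth}
y_l^T(Q-D)y_{l'}=\begin{cases}1,&l=l',\\0,&l\ne l',\end{cases}
\qquad y_l^TVy_l=1-f_l .
\end{equation}
Summing over the same indices, define
\[
Z=\sum_lf_l\,y_ly_l^T,\qquad Z'=\sum_lf_l(1-f_l)\,y_ly_l^T,\qquad v=\sum_lf_l(1-f_l)=\tr(VZ).
\]

\begin{lemma}\label{l:stat}
Let $K=1000\Lambda$. One can find in polynomial time a pair $(D,V)$ with $\sum_jd_j=1/K$ such that, for all $j$,
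\begin{equation}\label{eq:stat}
v\ge K\tr V-2,\qquad Z_{jj}\preceq2KI,\qquad\tr Z'_{jj}\le K\bigl(\tr(DZ')+1\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=1/(KN)$. Let $\mathcal C$ be the compact convex set of pairs $(D,V)$ with $\sum_jd_j=1/K$, $V\succeq\delta I$ and $\tr V\le N+1$. On $\mathcal C$ consider
\[
J(D,V)=\tr\psi(T)+K\tr V,\qquad\psi=f^2/2 .
\]
The function $\psi$ is $C^1$, with $\psi'(x)=f(x)/x^2$ for $x>1$ and $\psi'(x)=0$ otherwise. So $\tr\psi(T)$ has gradient $\psi'(T)$ in $T$. With $C=V^{-1/2}$ we have
\[
Z=C\,T\psi'(T)\,C,\qquad Z'=C\,\psi'(T)\,C .
\]
Denote directional derivatives by dots. Then $\dot T=\dot CC^{-1}T+TC^{-1}\dot C-C\dot DC$ and $\dot CC^{-1}+C^{-1}\dot C=-C\dot VC$, whence
\[
\dot J=\tr\bigl((KI-Z)\dot V\bigr)-\tr(Z'\dot D).
\]
Thus a minimizer of $J$ satisfies, with room to spare,
\begin{equation}\label{eq:gap}
\tr\bigl((KI-Z)(\widehat V-V)\bigr)-\tr\bigl(Z'(\widehat D-D)\bigr)\ge-1
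\qquad\text{for all }(\widehat D,\widehat V)\in\mathcal C .
\end{equation}

Any point of $\mathcal C$ with property \eqref{eq:gap} satisfies \eqref{eq:stat}. Indeed, the test point $(D,\delta I)$ gives the first inequality. As $v\le N/4$, that inequality implies $\tr V\le N$. So $(D,V+zz^T)\in\mathcal C$ for every unit vector $z$ supported in one block, and this test point gives $z^TZz\le K+1\le2K$. For the third inequality, take $\widehat V=V$ and let $\widehat D$ equal $K^{-1}I$ on block $j$ and zero elsewhere.

\paragraph{Running time.}
Let $g(x)$ be $\psi'(x)$ or $x\psi'(x)$. On $[\pi/4,\pi/2]$ the function $g(\tan\theta)$ is a polynomial in $\cot\theta$ that vanishes at both ends, and it is zero on the rest of its period. It is therefore Lipschitz on $\R/\pi\mathbb Z$. Hence, for $x=\tan\theta$, $\hat x=\tan\hat\theta$ and an absolute constant $c$,
\[
|g(x)-g(\hat x)|\le c\,|\sin(\theta-\hat\theta)|=c\,\bigl|(x-\mathrm i)^{-1}-(\hat x-\mathrm i)^{-1}\bigr|,\qquad \mathrm i=\sqrt{-1}.
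\]
For any function $\phi$ and symmetric $T,\widehat T$ one has
\[
\|\phi(T)-\phi(\widehat T)\|_F^2=\sum_{l,l'}|\phi(x_l)-\phi(\hat x_{l'})|^2(\xi_l^T\hat\xi_{l'})^2 .
\]
Consequently $\|g(T)-g(\widehat T)\|_F\le c\,\|(T-\mathrm iI)^{-1}-(\widehat T-\mathrm iI)^{-1}\|_F$. Moreover,
\[
(T-\mathrm iI)^{-1}=V^{1/2}(Q-D-\mathrm iV)^{-1}V^{1/2},\qquad\|(Q-D-\mathrm iV)^{-1}\|_2\le1/\delta .
\]
So $V^{\pm1/2}$, $(Q-D-\mathrm iV)^{-1}$, $g(T)$, and hence $Z$ and $Z'$, are bounded and Lipschitz on $\mathcal C$. The constants are polynomial in $N$ and independent of $Q$.

Let $H\ge1$ be a polynomial bound for the Lipschitz constant of $\nabla J$ times the squared diameter of $\mathcal C$. We use the Frank--Wolfe iteration \cite{FrankWolfe1956}. The left side of \eqref{eq:gap} is minimized over $\mathcal C$ by computing the top eigenvectors of the $Z_{jj}$ and the traces of the $Z'_{jj}$. If the minimum is below $-1$, moving the fraction $1/H$ of the way to the minimizing point lowers $J$ by at least $1/(2H)$. Since $0\le J\le N/2+K(N+1)$ on $\mathcal C$, property \eqref{eq:gap} holds after polynomially many moves.
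\end{proof}

The next lemma is the core of the argument. For $p=1$ it is, up to the constant, a form of the approximate S-lemma \cite{NemirovskiEtAl1999,BenTalEtAl2002}. The idea of rounding by random combinations of eigenvectors comes from those papers and from \cite{VaradarajanEtAl2007}. Here we must produce all $p$ columns, for an indefinite form, while controlling the spectral norms of blocks of arbitrary size.

\begin{lemma}\label{l:alt}
Let $Q\in\R^{N\times N}$ be symmetric, $1\le p\le N$, and $\eps_j>0$ for all $j$. At least one of the following exists, and one of them can be found in expected polynomial time:
\begin{itemize}
\item[(a)] an admissible pair $(r,W)$ with $r\le p$ and $\nu_+(Q-W)\le p-r$;
\item[(b)] a matrix $Y\in\R^{N\times p}$ with $Y^TQY\succeq I_p$ and $\|Y_{[j]}\|_2\le\kappa\eps_j$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Theta=\diag(\eps_jI_{n_j})$. Replacing $Q$, $W$, $Y$ by $\Theta Q\Theta$, $\Theta W\Theta$, $\Theta^{-1}Y$, we may assume that every $\eps_j=1$. Take $(D,V)$ from Lemma~\ref{l:stat}. If one of the pairs of Lemma~\ref{l:trunc} satisfies (a), we are done. Otherwise put $h=4\Lambda\tr V$. Since $1-f(x)\le1/x$ for $x>0$, Lemma~\ref{l:trunc} gives
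\begin{equation}\label{eq:deficit}
1-f_p\le\frac h{2\Lambda},\qquad\sum_{l=1}^p(1-f_l)\le h .
\end{equation}

Let $q$ be the number of $l\le p$ with $f_l\ge1/2$, and let $Y_0=[y_1,\dots,y_q]$, which is empty if $q=0$. Then $Y_0Y_0^T\preceq2Z$. By \eqref{eq:orth}, \eqref{eq:stat} and $\sum_jd_j=1/K$,
\begin{equation}\label{eq:Y0}
\|(Y_0)_{[j]}\|_2^2\le4K,\qquad I_q\preceq Y_0^TQY_0=I_q+Y_0^TDY_0\preceq5I_q .
\end{equation}
If $q=p$, then $Y_0$ satisfies (b). Assume $q<p$. Then $f_l<1/2$ for all $l>q$, and \eqref{eq:deficit} yields
\begin{equation}\label{eq:h}
h\ge\Lambda\ge2,\qquad p-q\le2h .
\end{equation}

\paragraph{The unused vectors.}
By \eqref{eq:stat}, \eqref{eq:deficit} and \eqref{eq:h},
\[
v':=\sum_{l>q}f_l(1-f_l)\ge v-h\ge250h-2-h\ge248h .
\]
Let $X$ have the columns $\sqrt{f_l(1-f_l)}\,y_l$ with $l>q$ and $x_l>1$. Then $XX^T\preceq Z'\preceq Z$, so $\|X_{[j]}\|_2^2\le2K$ and $X^TDX\preceq2I$. By \eqref{eq:orth},
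\[
S:=X^TQX=\diag\bigl(f_l(1-f_l)\bigr)+X^TDX .
\]
Therefore
\[
0\preceq S\preceq\tfrac94I,\qquad\mu:=\tr S=v'+\tr(X^TDX)\ge248h .
\]
From $f_ly_ly_l^T\preceq Z$ we also get $f_l\,y_l^TDy_l\le2$. Hence
\[
\tr(DZ')=\sum_{l\le q}(1-f_l)f_l\,y_l^TDy_l+\mu-v'\le2h+\mu-248h\le\mu-1 ,
\]
and the last inequality of \eqref{eq:stat} gives $\|X_{[j]}\|_F^2\le\tr Z'_{jj}\le K\mu$.

\paragraph{Rounding.}
Let $G$ be a standard Gaussian matrix with $p-q$ columns, and put $Y_1=XG/\sqrt\mu$. Apply Theorem~\ref{t:gordon} with $u=\sqrt{2\Lambda}$, using its first inequality for each $X_{[j]}$ and its second for $S^{1/2}$. By \eqref{eq:h},
\[
\sqrt{p-q}+u\le2\sqrt{2h}\le0.18\sqrt\mu .
\]
So with probability at least $1-(k+1)\exp(-\Lambda)>2/3$ we have, for all $j$,
\begin{equation}\label{eq:Y1}
\begin{aligned}
\|(Y_1)_{[j]}\|_2&\le\sqrt K+0.18\sqrt{2K}\le\sqrt{2K},\\
Y_1^TQY_1&\succeq\bigl(\sqrt{2/\pi}-0.27\bigr)^2I\succeq\tfrac14I .
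\end{aligned}
\end{equation}
We resample $G$ until \eqref{eq:Y1} holds.

It remains to join the two parts. By \eqref{eq:orth}, $|y|_Q=(y^TQy)^{1/2}$ is a norm on the span of the $y_l$. Let $y=Y_0a+Y_1b$. The columns of $Y_1$ are combinations of the $y_l$ with $l>q$, so \eqref{eq:orth} gives $|y|_Q^2\ge y^T(Q-D)y\ge\|a\|_2^2$. By \eqref{eq:Y0} and \eqref{eq:Y1},
\[
\tfrac12\|b\|_2\le|Y_1b|_Q\le|y|_Q+|Y_0a|_Q\le(1+\sqrt5)\,|y|_Q .
\]
Thus $\|a\|_2^2+\|b\|_2^2\le43\,|y|_Q^2$. The matrix $Y=\sqrt{43}\,[Y_0,Y_1]$ therefore satisfies $Y^TQY\succeq I_p$ and $\|Y_{[j]}\|_2^2\le43\cdot6K\le\kappa^2$.
\end{proof}

The last lemma turns such a matrix $Y$ into a perturbation of $M$. It needs no smallness or gap assumption.

\begin{lemma}\label{l:real}
Let $i\le\min(m,N)$ and $\sigma=\sigma_i(M)$. Let $s>0$ be such that $s^2$ is not an eigenvalue of $M^TM$. Put $\eta=\operatorname{sign}(s-\sigma)$ and
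\[
\mathcal I=\begin{cases}\{l\le i:\sigma_l(M)<s\},&\eta=1,\\ \{l\ge i:\sigma_l(M)>s\},&\eta=-1,\end{cases}
\qquad p=|\mathcal I|,\qquad\rho=|s^2-\sigma^2| .
\]
Suppose that $Y\in\R^{N\times p}$ satisfies $\eta s^2\,Y^T(s^2I-M^TM)^{-1}Y\succeq\rho I_p$. Then there is a perturbation with $\|E_j\|_2\le\|Y_{[j]}\|_2$ for all $j$ and $\eta\bigl(\sigma_i(M+E)-s\bigr)\ge0$.
\end{lemma}

\begin{proof}
Multiplication on the left by an orthogonal matrix preserves singular values and block norms. By the SVD we may thus assume
\[
M=\begin{bmatrix}\Sigma P^T\\ M_2\end{bmatrix},\qquad\Sigma=\diag\bigl(\sigma_l(M)\bigr)_{l\in\mathcal I},\qquad P^TP=I_p,\qquad M_2P=0,
\]
where $M_2$ may be empty. Define
\[
R=s^2(s^2I-M_2^TM_2)^{-1},\qquad\Gamma=\eta(s^2I-\Sigma^2),\qquad F=\Gamma^{-1/2}\Sigma P^TY .
\]
Here $0\prec\Gamma\preceq\rho I$ and $RP=P$. Also $s^2(s^2I-M^TM)^{-1}=R+\eta P\Sigma\Gamma^{-1}\Sigma P^T$, so the hypothesis reads
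\begin{equation}\label{eq:hyp}
\eta Y^TRY\succeq\rho I-F^TF .
\end{equation}
Write $F=O(F^TF)^{1/2}$ with $O$ orthogonal. All singular values of $\sqrt\rho\,O+F$ are at least $\sqrt\rho$. Hence $C=(\sqrt\rho\,O+F)^{-1}\Gamma^{1/2}$ satisfies
\[
\|C\|_2\le1,\qquad\Gamma^{1/2}-FC=\sqrt\rho\,OC .
\]

Replace the first $p$ rows of $M$ by $M_1=\Sigma P^T+\eta C^TY^T$. This perturbation has $\|E_j\|_2\le\|Y_{[j]}\|_2$. In $\widetilde M\widetilde M^T-s^2I$, the invertible block $M_2M_2^T-s^2I$ has Schur complement $M_1RM_1^T-s^2I$. By \eqref{eq:hyp},
\begin{align*}
\eta\bigl(M_1RM_1^T-s^2I\bigr)&=-\Gamma+\Gamma^{1/2}FC+C^TF^T\Gamma^{1/2}+C^T(\eta Y^TRY)C\\
&\succeq\rho\,C^TC-(\Gamma^{1/2}-FC)^T(\Gamma^{1/2}-FC)=0 .
\end{align*}
If $\eta=1$, then $M_2$ has $i-p$ singular values above $s$, so $\widetilde M\widetilde M^T-s^2I$ has $i$ nonnegative eigenvalues. If $\eta=-1$, then $M_2$ has $i-1$ singular values above $s$, so $\widetilde M\widetilde M^T-s^2I$ has only $i-1$ positive eigenvalues. The claim follows in both cases.
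\end{proof}

\section{Main Result}
\label{sec:main}

Let $U_i(\eps)$ be the infimum of the right side of \eqref{eq:up}, and $L_i(\eps)$ the supremum of the right side of \eqref{eq:down}, over all triples $(t,r,W)$ allowed there. The choice $t=1$ shows that $L_i(\eps)\ge0$. Put
\[
\beta_i^+(\eps)=\sqrt{U_i(\eps)}-\sigma_i(M),\qquad\beta_i^-(\eps)=\sigma_i(M)-\sqrt{L_i(\eps)} .
\]
Both are nondecreasing in each $\eps_j$, because larger radii admit fewer pairs.

\begin{theorem}[Nearly Instance-Optimal Perturbation Bounds]\label{t:main}
Let $M=[A_1,\dots,A_k]\in\R^{m\times N}$, let $\eps_1,\dots,\eps_k\ge0$, and let $1\le i\le\min(m,N)$.
\begin{itemize}
\item[(i)] If $\|E_j\|_2\le\eps_j$ for all $j$, then
\[
-\beta_i^-(\eps)\le\sigma_i(\widetilde M)-\sigma_i(M)\le\beta_i^+(\eps).
\]
\item[(ii)] For every $0<\gamma<1$ and both signs,
\[
(1-\gamma)\,\beta_i^\pm(\eps)\le\Delta_i^\pm\Bigl(\frac\kappa\gamma\,\eps\Bigr),\qquad\kappa=510\sqrt{2+\ln k}.
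\]
\end{itemize}
Moreover, the order of $\kappa$ is sharp:
\begin{itemize}
\item[(iii)] For every $k\ge4$, every $\alpha>0$ and either sign, there are a matrix $M$ with $k$ blocks, radii $\eps$ and an index $i$ such that $\beta_i^\pm(\eps)>0$ and
\[
\Delta_i^\pm(\alpha\eps)\le\frac{6\alpha^2}{\lfloor\log_3(k-1)\rfloor}\,\beta_i^\pm(\eps).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{l:enclosure}. Below, $\eta=\pm1$ is the chosen sign and $\sigma=\sigma_i(M)$.

\paragraph{Near-optimality.}
Since $\beta_i^\eta$ is monotone in $\eps$ and $\Delta_i^\eta$ is continuous in $\eps$, we may assume that all $\eps_j>0$. Take $\tau>0$, with $\tau\le\sigma$ if $\eta=-1$. Define $s$, $s_0$ and $t$ by
\[
s=\sigma+\eta(1-\gamma)\tau,\qquad s_0=\sigma+\eta\tau,\qquad(1+\eta t)s^2=s_0^2 .
\]
Then $s>0$, $s\ge\gamma\sigma$ and $t>0$, with $t\le1$ if $\eta=-1$. Assume that $B=\eta(s^2I-M^TM)$ is invertible; this excludes finitely many $\tau$. With $p\ge1$ as in Lemma~\ref{l:real},
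\[
\nu_-(B)=\begin{cases}i-p,&\eta=1,\\ N-i+1-p,&\eta=-1.\end{cases}
\]
Apply Lemma~\ref{l:alt} to $Q=(tB)^{-1}$.

In case (a) we have $\nu_+(B^{-1}-tW)\le p-r$, and Proposition~\ref{p:inertia}(a) gives
\[
\nu_+\bigl((tW)^{-1}-B\bigr)\le\nu_-(B)+p-r .
\]
For $\eta=1$ this says that $\lambda_{i-r+1}(M^TM+(tW)^{-1})\le s^2$, so $U_i(\eps)\le s_0^2$. For $\eta=-1$ it says that $\lambda_{i+r-1}(M^TM-(tW)^{-1})\ge s^2$, so $L_i(\eps)\ge s_0^2$. In both cases the triple $(t,r,W)$ proves that $\beta_i^\eta(\eps)\le\tau$.

In case (b) we have $s^2Y^TB^{-1}Y\succeq ts^2I=|s_0^2-s^2|\,I$. So Lemma~\ref{l:real} applies to $\theta Y$, where
\begin{equation}\label{eq:theta}
\theta^2=\frac{|s^2-\sigma^2|}{|s_0^2-s^2|}=\frac{1-\gamma}\gamma\cdot\frac{\sigma+s}{s_0+s}\le\frac{1-\gamma}\gamma\Bigl(1+\frac1\gamma\Bigr)=\frac1{\gamma^2}-1 .
\end{equation}
It gives a perturbation with $\|E_j\|_2\le\theta\kappa\eps_j\le\kappa\eps_j/\gamma$ that moves $\sigma_i$ by at least $(1-\gamma)\tau$ in the direction $\eta$.

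Case (a) is impossible when $\tau<\beta_i^\eta(\eps)$. If $\beta_i^\eta(\eps)>0$, letting $\tau$ increase to this value proves (ii). If $\beta_i^\eta(\eps)=0$ there is nothing to prove.

\paragraph{Sharpness.}
We embed an indefinite form with a logarithmic relaxation gap; such forms go back to \cite{NemirovskiEtAl1999}. Let $d=\lfloor\log_3(k-1)\rfloor$. By the volume bound, the unit sphere of $\R^d$ has a $1$-net of at most $3^d$ points. List them, with repetitions if needed, as the rows of $H\in\R^{(k-1)\times d}$. Then $\|Hx\|_\infty\ge\|x\|_2/2$ for all $x$. With $H^\dagger$ the pseudoinverse and $\zeta>0$, the matrix
\[
Q_0=(H^\dagger)^TH^\dagger-\zeta(I-HH^\dagger)
\]
is invertible and satisfies $H^TQ_0H=I_d$. By compactness, as $\zeta\to\infty$,
\[
\max_{\|y\|_\infty\le1}y^TQ_0y\longrightarrow\max_{\|Hx\|_\infty\le1}\|x\|_2^2\le4 .
\]
Fix $\zeta$ such that the left side is at most $5$. Fix $\sigma>0$ such that $G=\sigma^2I-\eta Q_0^{-1}\succ0$. Let the blocks of $M=\diag(\sigma,G^{1/2})$ be its $k$ columns. Then $\sigma$ is a simple singular value of $M$, say $\sigma_i(M)$. We take $\eps=(0,\delta,\dots,\delta)$ and let $\delta\to0$.

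A perturbation with radii $\alpha\eps$ has zero first column and first row $(0,y^T)$ with $\|y\|_\infty\le\alpha\delta$. Hence
\[
\widetilde M^T\widetilde M=\begin{bmatrix}\sigma^2&\sigma y^T\\ \sigma y&G+O(\delta)\end{bmatrix}.
\]
Its $i$-th eigenvalue is $\sigma^2+O(\delta)$. The Schur complement equation for this eigenvalue gives $\sigma_i^2(\widetilde M)=\sigma^2+\eta\sigma^2y^TQ_0y+O(\delta^3)$, uniformly in $E$. Therefore
\begin{equation}\label{eq:true}
\Delta_i^\eta(\alpha\eps)\le\tfrac52\,\sigma\alpha^2\delta^2+O(\delta^3).
\end{equation}

Now fix $0<c<d$ and put $\mu=\sigma^2(1+\eta c\delta^2)$. Suppose that for arbitrarily small $\delta$ some triple $(t,r,W)$ makes the right side of \eqref{eq:up} at most $\mu$ (if $\eta=1$), or that of \eqref{eq:down} at least $\mu$ (if $\eta=-1$). The same is then true with $(tW)^{-1}$ deleted. As $\sigma$ is simple, this forces $r=1$ and $t\le c\delta^2$ for small $\delta$. With $B=\eta(\mu I-M^TM)$, the supposition also gives $\nu_+((tW)^{-1}-B)\le\nu_-(B)$. By Proposition~\ref{p:inertia}(a), $B^{-1}\preceq tW$. Deleting the first row and column, we get
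\[
(Q_0^{-1}+c\sigma^2\delta^2I)^{-1}\preceq tW',\qquad W'=\diag(W_2,\dots,W_k).
\]
The rows of $H$ are unit vectors and $(1,W)$ is admissible, so
\[
\tr\bigl(H^T(Q_0^{-1}+c\sigma^2\delta^2I)^{-1}H\bigr)\le t\tr W'\le t/\delta^2\le c .
\]
The left side tends to $d$, a contradiction. Hence $\beta_i^\eta(\eps)\ge\frac12\sigma(d-o(1))\delta^2$. Together with \eqref{eq:true}, this proves (iii) for small $\delta$.
\end{proof}

By (ii), any valid bound $b_i^\pm(\eps)$ on $\Delta_i^\pm(\eps)$, whatever information about $M$ it uses, obeys $b_i^\pm(2\kappa\eps)\ge\beta_i^\pm(\eps)/2$. Against \eqref{eq:old} and Weyl's inequality no such allowance is needed, since both follow from particular weights.

\begin{corollary}[Comparison with Earlier Bounds]\label{c:compare}
Let $\varrho_r^2=\sum_j\min(1,n_j/r)\,\eps_j^2$ with $\varrho_r\ge0$. For $r$ as in \eqref{eq:up} and \eqref{eq:down} respectively,
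\begin{equation}\label{eq:flat}
\sqrt{U_i(\eps)}\le\sigma_{i-r+1}(M)+\varrho_r,\qquad\sqrt{L_i(\eps)}\ge\sigma_{i+r-1}(M)-\varrho_r .
\end{equation}
Also, with $\Phi$ as in \eqref{eq:old},
\begin{equation}\label{eq:gram}
U_i(\eps)\le\sigma_i^2(M)+\Phi,\qquad L_i(\eps)\ge\sigma_i^2(M)-2\sum_j\|A_j\|_2\,\eps_j .
\end{equation}
In particular, $\beta_i^\pm(\eps)$ is at most $\|\eps\|_2$ and at most the bound in \eqref{eq:old}.
\end{corollary}

\begin{proof}
By monotonicity we may assume that all $\eps_j>0$. For \eqref{eq:flat}, take $W=\varrho_r^{-2}I$ and optimize over $t$. This also proves \eqref{eq:gram} when $M=0$.

Let $M\ne0$ and $\eta=\pm1$. Take $c_j>0$, with $c_j<1$ if $\eta=-1$, and put
\[
\mu=\sigma_i^2(M)+\eta\sum_jc_j\|A_j\|_2^2,\qquad g=\sum_j(c_j^{-1}+\eta)\eps_j^2 .
\]
We claim that $U_i(\eps)\le\mu+g$ if $\eta=1$, and $L_i(\eps)\ge\mu-g$ if $\eta=-1$. In the second case we may assume $\mu>g$. Choose $r=1$, $t=g/\mu$ and $W_j=g^{-1}(c_j^{-1}+\eta)I$. With $\Omega=\diag((1+\eta c_j)I_{n_j})$,
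\[
M^TM+\eta(tW)^{-1}-\mu I=\Omega^{-1/2}\bigl(\Omega^{1/2}M^TM\Omega^{1/2}-\mu I\bigr)\Omega^{-1/2}.
\]
The $i$-th eigenvalue of the middle factor is $\lambda_i\bigl(MM^T+\eta\sum_jc_jA_jA_j^T\bigr)-\mu$. It is nonpositive for $\eta=1$ and nonnegative for $\eta=-1$. The claim follows by the law of inertia, and optimizing each $c_j$ gives \eqref{eq:gram}.

Finally, $\varrho_1=\|\eps\|_2$. Moreover, \eqref{eq:gram} gives $\beta_i^+(2\sigma_i(M)+\beta_i^+)\le\Phi$ and $\beta_i^-\sigma_i(M)\le\Phi$, and $\beta_i^-=0$ when $\sigma_i(M)=0$.
\end{proof}

Both the weights and the index shift are needed for near-optimality. For the matrix in the proof of (iii), the bounds \eqref{eq:old} and \eqref{eq:flat} on the deviation are at best of order $\delta$, whereas $\beta_i^\eta(\eps)=O(\delta^2)$ by (ii) and \eqref{eq:true}. For the shift, split $M=I_k$ into its columns, with $k=2i-1$ and all radii equal to $\delta$. Then \eqref{eq:old} gives $k(2\delta+\delta^2)$ and Weyl's inequality gives $\delta\sqrt k$. Every admissible pair with $r=1$ has $\lambda_i(W^{-1})\ge i\delta^2$, so it cannot bound the rise by less than $\delta\sqrt i$. The choice $r=i$ gives $\beta_i^\pm(\eps)\le\sqrt2\,\delta$.

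We turn to compression. The following notion is taken from \cite{Shamrai2025}, where a sufficient condition is derived for the case of identical blocks.

\begin{definition}[Spectral budget]
The matrix $\widetilde M$ meets the \emph{$(r_0,\tau)$-spectral budget} if $|\sigma_i(\widetilde M)-\sigma_i(M)|\le\tau$ for $i=1,\dots,r_0$.
\end{definition}

\begin{corollary}[Testing a Spectral Budget]\label{c:budget}
Given $M$, positive radii $\eps$, $r_0\le\min(m,N)$ and $\tau>0$, one can produce in expected polynomial time one of the following:
\begin{itemize}
\item triples $(t,r,W)$ which prove, through Lemma~\ref{l:enclosure}, that $\widetilde M$ meets the $(r_0,\tau)$-spectral budget whenever $\|E_j\|_2\le\eps_j$ for all $j$;
\item a perturbation with $\|E_j\|_2\le2\kappa\eps_j$ for all $j$ that moves one of $\sigma_1,\dots,\sigma_{r_0}$ by at least $\tau/2$.
\end{itemize}
\end{corollary}

\begin{proof}
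Run the proof of Theorem~\ref{t:main}(ii) for each $i\le r_0$ and each sign. The case $\eta=-1$, $\tau>\sigma_i(M)$ is settled by $t=1$. In the other cases, try $N+1$ values of $\gamma\in[0.45,0.5]$; one of them makes $B$ invertible. Then $1-\gamma\ge1/2$, and $\theta\le2$ by \eqref{eq:theta}. Lemma~\ref{l:alt} takes expected polynomial time, and the construction in Lemma~\ref{l:real} is explicit.
\end{proof}

For the question of whether a singular value can be driven to zero, the factor $1-\gamma$ disappears. For single columns the next corollary is the $O(\sqrt{\log k})$ approximation of \cite{VaradarajanEtAl2007}. It extends that guarantee to blocks of any width in the spectral norm.

\begin{corollary}[Shared Basis under Blockwise Tolerances]\label{c:basis}
Given $M$, positive radii $\eps$ and $r_0<\min(m,N)$, one can in expected polynomial time either certify that no matrix $[\widehat A_1,\dots,\widehat A_k]$ of rank at most $r_0$ has $\|\widehat A_j-A_j\|_2\le\eps_j$ for all $j$, or find one of rank at most $r_0$ with $\|\widehat A_j-A_j\|_2\le(\kappa+1)\eps_j$ for all $j$.
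\end{corollary}

\begin{proof}
Choose $0<s\le\min_j\eps_j$ such that $B=M^TM-s^2I$ is invertible, and let $p=\nu_+(B)-r_0$. If $p\le0$, the truncated SVD has error at most $s$. Otherwise apply Lemma~\ref{l:alt} to $Q=B^{-1}$.

In case (a), Proposition~\ref{p:inertia}(a) gives $\nu_+(W^{-1}-B)\le N-r_0-r$, so
\[
\lambda_{r_0+r}(M^TM-W^{-1})\ge s^2>0 .
\]
By \eqref{eq:down} with $t$ slightly below $1$, we have $\sigma_{r_0+1}(\widetilde M)>0$ whenever $\|E_j\|_2\le\eps_j$ for all $j$.

In case (b), Proposition~\ref{p:inertia}(b) gives $\nu_+(B-YY^T)=r_0$. Write the positive part of $B-YY^T$ as $XX^T$ with $X\in\R^{N\times r_0}$. Then $M^TM\preceq\Psi\Psi^T$ for $\Psi=[sI,Y,X]$. So $[C_1,C_2,C_3]=M(\Psi\Psi^T)^{-1}\Psi$ has spectral norm at most $1$, and
\[
M=sC_1+C_2Y^T+C_3X^T .
\]
The matrix $C_3X^T$ has rank at most $r_0$, and its $j$-th block is within $s+\kappa\eps_j\le(\kappa+1)\eps_j$ of $A_j$.
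\end{proof}

\section{Conclusion}

We have replaced the blockwise estimate \eqref{eq:old} by bounds that adapt to the given matrix and come with a converse.
\begin{itemize}
\item Section~\ref{sec:bound} derives the bounds from block-diagonal weights and an index shift. It also proves a higher-rank approximate S-lemma whose loss depends only on the number of blocks.
\item Section~\ref{sec:main} shows that the bounds are nearly attained, for every matrix, index and direction, once the radii are enlarged by a factor of order $\sqrt{\log 2k}$, and that this order is necessary for these bounds. The same argument tests spectral budgets and constructs shared bases.
\end{itemize}
The constant $510$ has not been optimized. It enters only the converse statements; the bounds of Lemma~\ref{l:enclosure} carry no such factor. The running times are stated in exact arithmetic, and we have not analyzed rounding errors.

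\begin{thebibliography}{99}

\bibitem{BenTalEtAl2002}
Aharon Ben-Tal, Arkadi Nemirovski, and Cornelis Roos.
\newblock Robust solutions of uncertain quadratic and conic-quadratic problems.
\newblock {\em SIAM Journal on Optimization}, 13(2):535--560, 2002.

\bibitem{BenTalEtAl2003}
Aharon Ben-Tal, Arkadi Nemirovski, and Cornelis Roos.
\newblock Extended matrix cube theorems with applications to $\mu$-theory in control.
\newblock {\em Mathematics of Operations Research}, 28(3):497--523, 2003.

\bibitem{Bhatia1997}
Rajendra Bhatia.
\newblock {\em Matrix Analysis}.
\newblock Springer, New York, 1997.

\bibitem{FrankWolfe1956}
Marguerite Frank and Philip Wolfe.
\newblock An algorithm for quadratic programming.
\newblock {\em Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{Gordon1985}
Yehoram Gordon.
\newblock Some inequalities for Gaussian processes and applications.
\newblock {\em Israel Journal of Mathematics}, 50(4):265--289, 1985.

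\bibitem{Haynsworth1968}
Emilie~V. Haynsworth.
\newblock Determination of the inertia of a partitioned Hermitian matrix.
\newblock {\em Linear Algebra and its Applications}, 1(1):73--81, 1968.

\bibitem{HladikEtAl2010}
Milan Hlad\'{\i}k, David Daney, and Elias Tsigaridas.
\newblock Bounds on real eigenvalues and singular values of interval matrices.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 31(4):2116--2129, 2010.

\bibitem{LedouxTalagrand1991}
Michel Ledoux and Michel Talagrand.
\newblock {\em Probability in Banach Spaces}.
\newblock Springer, Berlin, 1991.

\bibitem{NemirovskiEtAl1999}
Arkadi Nemirovski, Cornelis Roos, and Tam\'as Terlaky.
\newblock On maximization of quadratic form over intersection of ellipsoids with common center.
\newblock {\em Mathematical Programming}, 86(3):463--473, 1999.

\bibitem{Petersen1987}
Ian~R. Petersen.
\newblock A stabilization algorithm for a class of uncertain linear systems.
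\newblock {\em Systems \& Control Letters}, 8(4):351--357, 1987.

\bibitem{Shamrai2025}
Maksym Shamrai.
\newblock Perturbation analysis of singular values in concatenated matrices.
\newblock arXiv:2505.01427, 2025.

\bibitem{Shamrai2026}
Maksym Shamrai.
\newblock Concatenated matrix SVD: compression bounds, incremental approximation, and error-constrained clustering.
\newblock arXiv:2601.11626, 2026.

\bibitem{VaradarajanEtAl2007}
Kasturi Varadarajan, S.~Venkatesh, Yinyu Ye, and Jiawei Zhang.
\newblock Approximating the radii of point sets.
\newblock {\em SIAM Journal on Computing}, 36(6):1764--1776, 2007.

\bibitem{Weyl1912}
Hermann Weyl.
\newblock Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen.
\newblock {\em Mathematische Annalen}, 71:441--479, 1912.

\end{thebibliography}
\end{document}
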